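\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\dnZN{\delta^\nabla_{Z,N}}
\def\dnNZ{\delta^\nabla_{N,Z}}
\def\ddZN{\delta^\Delta_{Z,N}}
\def\ddNZ{\delta^\Delta_{N,Z}}

\title{Displacement rank of pseudo-inverses: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$, $Z$, $N$ be real square matrices, and suppose that $PAP^*=A^*$ and
$PZP=N$ for some orthogonal matrix $P$. A theorem of Comon states that the
Moore-Penrose inverse $A^-$ then satisfies
$\mathrm{rank}(A^--NA^-Z)\le 2\,\mathrm{rank}(A-ZAN)$. This theorem is derived
here from one matrix identity, satisfied by the regularized inverse
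$A^*(AA^*+\eta I)^{-1}$, by letting $\eta$ tend to zero. The same lines prove
the bound of Heinig and Hellinger, which involves the displacement ranks of
both $A$ and $A^*$ and holds for rectangular matrices without any symmetry.
\end{abstract}

\noindent{\bf AMS(MOS) subject classifications.} 15A03, 15A09, 65F20.

\section{Introduction}
The matrices of linear prediction, deconvolution and array processing are often
close to Toeplitz or Hankel matrices. This closeness is measured by the
displacement rank, introduced by Kailath, Kung and Morf \cite{KKM79}. When it
is small, the matrix can be stored and applied cheaply, and so can its inverse.
In least squares problems the matrix may be singular, and one would like the
same to be true of its Moore-Penrose (MP) pseudo-inverse.

Comon and Laurent-Gengoux \cite{CL93} treated this question for persymmetric
matrices. Comon \cite[section 5]{C95} extended their result to $P$-symmetric
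matrices, proving that pseudo-inversion at most doubles the displacement rank
when the displacement matrices satisfy $PZP=N$. His proof builds two test
matrices out of bases of six subspaces, determines their ranks, and checks that
they annihilate the displaced pseudo-inverse, block by block.

The closest other work is that of Heinig and Hellinger \cite{HH94}. They need
no symmetry, and bound the displacement rank of the pseudo-inverse by the sum
of those of the matrix and its adjoint. Their argument has two
stages.\footnote{The content of \cite{HH94} is summarized from memory; its text
was not at hand.} Displacements of the form $ZA-AN$ are handled first, by
splitting the displaced pseudo-inverse with the projectors onto ranges and null
spaces and estimating the rank of each piece. More general displacements,
including the form $A-ZAN$ of Comon's theorem, are then reduced to that case by
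a linear fractional change of $Z$ and $N$. This line of work has been continued
for weighted pseudo-inverses \cite{CW04}, Drazin inverses \cite{DWQ04} and DMP
inverses \cite{ZY22}. For explicit formulas in the Toeplitz case, see
\cite{BH26} and its references.

\medskip
The present paper contributes a simpler proof; the bounds on pseudo-inverses
are those of the authors above. The displacement $A-ZAN$ is treated directly,
with no auxiliary subspace, projector or change of $Z$ and $N$. Nor is the
theorem on displacement ranks of ordinary inverses needed. Two familiar ideas
are borrowed: the MP pseudo-inverse is a limit of Tikhonov-regularized inverses
\cite[chapter 3]{BG03}, and the displacement of a product can be expanded in
terms of those of its factors, as in \cite[section 3]{C95}. Both are proved
below in the form required. The step that appears to be new is their
combination through identity (\ref{eq:key}).

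Section \ref{sec:def} fixes the notation. Section \ref{sec:reg} contains the
identity, and section \ref{sec:P} the only use of $P$-symmetry. The limit is
taken in section \ref{sec:MP}, where the theorem follows.

\section{Definitions}\label{sec:def}
The notation is that of \cite{C95}. Matrices are real, and $({}^*)$ denotes
transposition. Unless stated otherwise, $A$ is $m\times n$ of any rank, and the
displacement matrices $Z$ and $N$ are arbitrary, of sizes $m\times m$ and
$n\times n$.

\begin{definition}
The two displacement ranks of $A$ for the pattern $\{Z,N\}$ are
$$
\dnZN\{A\}=\mathrm{rank}(A-ZAN),\qquad \ddZN\{A\}=\mathrm{rank}(ZA-AN).
$$
For an $n\times m$ matrix $B$, the dual pattern $\{N,Z\}$ is used:
$$
\dnNZ\{B\}=\mathrm{rank}(B-NBZ),\qquad \ddNZ\{B\}=\mathrm{rank}(NB-BZ).
$$
\end{definition}

\begin{definition}\label{def:MP}
Let $A=U\Sigma V^*$ be a reduced singular value decomposition, so that
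$U^*U=V^*V=I$ and $\Sigma$ is diagonal with positive diagonal entries. The MP
pseudo-inverse of $A$ is $A^-=V\Sigma^{-1}U^*$ (with $0^-=0$). It is the unique
solution of the four Penrose equations \cite{BG03}.
\end{definition}

\section{Displacement of regularized inverses}\label{sec:reg}
For $\eta>0$, the matrix $AA^*+\eta I$ is positive definite, hence invertible.
The regularized inverse of $A$ is
$$
B_\eta=A^*(AA^*+\eta I)^{-1}.
$$

\begin{theorem}\label{th:reg}
For all $A$, $Z$, $N$ and all $\eta>0$,
$$
\dnNZ\{B_\eta\}\le\dnZN\{A\}+\dnNZ\{A^*\}.
$$
\end{theorem}

\begin{proof}
Put $D=A-ZAN$, $E=A^*-NA^*Z$, $R=AA^*+\eta I$ and $B=B_\eta$. Then
$$
RZ-ZR=AA^*Z-ZAA^*=DA^*Z-ZAE,
$$
because the two terms $ZANA^*Z$ on the right cancel. Since $BR=A^*$,
\begin{align}
(B-NBZ)\,R&=E+NB\,(RZ-ZR)\nonumber\\
          &=(I-NBZA)\,E+NB\,D\,A^*Z.\label{eq:key}
\end{align}
The last line has rank at most $\mathrm{rank}\,E+\mathrm{rank}\,D$, and $R$ is
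invertible.
\end{proof}

\section{The case of $P$-symmetric matrices}\label{sec:P}
\begin{definition}
Given an orthogonal matrix $P$, a square matrix $A$ is called $P$-symmetric if
$PAP^*=A^*$.
\end{definition}

\begin{property}\label{pr:P}
If $A$ is $P$-symmetric and $PZP=N$, then $\dnNZ\{A^*\}=\dnZN\{A\}$.
\end{property}

\begin{proof}
Transposing $PAP^*=A^*$ gives $PA^*P^*=A$. Since $N=PZP$ and $Z=P^*NP^*$,
$$
A^*-NA^*Z=PAP^*-PZ\,(PA^*P^*)\,NP^*=P\,(A-ZAN)\,P^*.\qedhere
$$
\end{proof}

\section{Displacement of MP pseudo-inverses}\label{sec:MP}
Part (ii) of the next statement is Comon's theorem \cite{C95}, with his
hypotheses. Part (i) is the bound of Heinig and Hellinger \cite{HH94} for the
same displacement.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(i)] For all $A$, $Z$, $N$,
$$
\dnNZ\{A^-\}\le\dnZN\{A\}+\dnNZ\{A^*\}.
$$
\item[(ii)] If $A$ is square and $P$-symmetric, and if $PZP=N$, then
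$$
\dnNZ\{A^-\}\le2\,\dnZN\{A\}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
With the decomposition of definition \ref{def:MP}, we have
$U^*(AA^*+\eta I)=(\Sigma^2+\eta I)U^*$, so that
$$
B_\eta=V\Sigma(\Sigma^2+\eta I)^{-1}U^*\longrightarrow A^-
\quad\mbox{as }\eta\to0^+.
$$
Let $k=\dnZN\{A\}+\dnNZ\{A^*\}$. By theorem \ref{th:reg}, all minors of order
$k+1$ of $B_\eta-NB_\eta Z$ vanish. By continuity, so do those of $A^--NA^-Z$.
This proves (i), and (ii) follows by property \ref{pr:P}.
\end{proof}

The proof is now complete. The rest of this section is illustration. Let $S_n$
denote the $n\times n$ matrix with ones on the first subdiagonal and zeros
elsewhere.

\begin{example}
As observed in \cite{C95}, the factor 2 cannot be lowered. For a small instance,
take $P=I$, $Z=N=S_3$, and the Hankel matrix
$$
A=\begin{pmatrix}1&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad
A^-=\begin{pmatrix}0&1&0\\1&-1&0\\0&0&0\end{pmatrix}.
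$$
The displaced matrices
$$
A-ZAN=\begin{pmatrix}1&1&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
A^--NA^-Z=\begin{pmatrix}0&1&0\\0&-1&0\\1&0&0\end{pmatrix}
$$
have ranks 1 and 2. Direct sums of copies of $A$, $Z$ and $N$ give equality in
theorem \ref{th:main} for every positive value of $\dnZN\{A\}$.
\end{example}

The other displacement can be treated in the same way. The resulting bound is
also due to Heinig and Hellinger.

\begin{theorem}\label{th:Delta}
For all $A$, $Z$, $N$, we have $\ddNZ\{A^-\}\le\ddZN\{A\}+\ddNZ\{A^*\}$.
\end{theorem}

\begin{proof}
Keep $R$ and $B$ as in theorem \ref{th:reg}, but put $D=ZA-AN$ and
$E=NA^*-A^*Z$. Now $ZR-RZ=DA^*+AE$, whence
$$
(NB-BZ)\,R=E-B\,(ZR-RZ)=(I-BA)\,E-B\,D\,A^*.
$$
Thus $\ddNZ\{B_\eta\}\le\mathrm{rank}\,E+\mathrm{rank}\,D$. Let $\eta\to0^+$ as
in theorem \ref{th:main}.
\end{proof}

\begin{example}
Let $T$ be an $m\times n$ Toeplitz matrix of any rank. Each of the matrices
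$T-S_mTS_n^*$, $T^*-S_n^*T^*S_m$, $S_mT-TS_n$ and $S_nT^*-T^*S_m$ vanishes
outside one row and one column, and so has rank at most 2. Theorems
\ref{th:main}(i) and \ref{th:Delta} give
$$
\delta^\nabla_{S_n^*,S_m}\{T^-\}\le4,\qquad
\delta^\Delta_{S_n,S_m}\{T^-\}\le4.
$$
\end{example}

\section{Concluding remarks}
The rank of $A$ plays no part in theorem \ref{th:reg}: the term $\eta I$ makes
$R$ invertible, and it drops out of $RZ-ZR$. The constant is sharp because the
two occurrences of $E$ in (\ref{eq:key}) are both right-hand factors, so that
its rank is counted once. For comparison, applying the product and inversion
rules in succession to $(A^*A)^{-1}A^*$ counts the displacement rank of $A^*$
twice \cite[section 3]{C95}. All the proofs remain valid for complex matrices
if $({}^*)$ is read as conjugate transposition and $P$ is unitary.

For $\eta>0$, identity (\ref{eq:key}) also gives explicit low-rank factors of
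$B_\eta-NB_\eta Z$ in terms of those of $D$ and $E$. These factors involve
$R^{-1}$ and need not stay bounded as $\eta\to0^+$. Only the rank bound has
been passed to the limit, and no algorithm for $A^-$ is claimed.

\end{document}
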